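# The Value of Correct Specification in Density Ratio Estimation with Partially Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When whole observations go missing, density ratio estimation (DRE) has the same worst-case rate whether or not the model for the ratio is correct. We show that this fails when coordinates go missing separately and the features may be dependent. For histogram models and any known missingness mechanism shared by the two classes, we determine the correctly specified minimax risk up to constants. It is given by a one-sided approximation problem, and the optimal estimator does not estimate the cell probabilities on which KLIEP relies. We then solve this problem for a threshold on $d$ binary features, allowing class-dependent missing not at random data. For the majority threshold and a small fixed error, $\exp(\Theta(d^{1/3}))$ samples are necessary and sufficient under correct or nearly correct specification, against $\exp(\Theta(d))$ otherwise. A similar gap separates model-based from distribution-free Neyman-Pearson classification.

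## 1 INTRODUCTION

Direct density ratio estimation (DRE) fits a model to the ratio of two densities and leaves the densities themselves unrestricted. Givens, Liu and Reeve (2023) adapted the KLIEP procedure (Sugiyama et al., 2008) to data which are missing not at random (MNAR). Their estimator, M-KLIEP, converges to the population KLIEP solution at the minimax rate. Its upper bound allows a misspecified model, while the matching lower bound uses a correctly specified one. So, when observations are either complete or wholly missing, knowing that the model is right is worth only a constant factor in the worst case. For missing coordinates they assume independent features.

We ask what correct specification is worth when coordinates go missing and independence is dropped. The same question arises in Neyman-Pearson (NP) classification. There the threshold is usually chosen so that the Type I error guarantee holds without any model (Tong et al., 2018; Givens et al., 2023).

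Some recent work handles independently erased coordinates under arbitrary dependence. Choudhury et al. (2026) obtain minimax rates for correctly specified logistic regression. Like Goel et al. (2019), they use the factorisation of an exponential over coordinates, which our models lack. Closest to us, Kou, Wang and Meka (2026) learn an unknown noiseless halfspace of margin $\gamma$ from $\exp(\Theta(\min\{d,\gamma^{-1/2}\}))$ erased samples, using a one-sided polynomial loss. One-sided polynomials for majority appear earlier in Kanade and Thaler (2014). In our problem these polynomials lead to the exponent $\sqrt d$, and we show that the optimal exponent is $d^{1/3}$.

Our tools come from two sources. Duality between estimators and two-point lower bounds is known for linear functionals (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). We need a version for a ratio, over a non-convex set of pairs of distributions. We also use analytic functions controlled on an arc, as in population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017; De et al., 2020). There the same trade-off produces a cube root for flipped bits.

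We prove the following.

- For every histogram model and every known common missingness mechanism, a ratio of two sample means attains the correctly specified minimax risk up to constants.
- For a threshold at $t\le (d+1)/2$ out of $d$ binary features, error $e^{-L}$ needs $\log n\asymp L+t^{1/3}L^{2/3}$ if the misspecification is small relative to that error. It needs $\log n\asymp L+t$ if the misspecification is a constant factor larger.
- Model-based NP classification attains the faster rate. For exponentially large $n$, every distribution-free procedure can still be essentially no better than ignoring the features.

## 2 MISSING DATA & HISTOGRAM DENSITY RATIOS

### 2.1 Motivation

Suppose a questionnaire flags anyone with at least $t$ of $d$ symptoms, and we want the odds ratio of being flagged between patients and controls. If each respondent skips a fixed fraction of the questions, we cannot tell who near the cut-off is flagged. The proportion flagged is then very hard to estimate. However, if the density ratio is constant on the flagged set, any weighting of that set reveals its value. We may therefore choose the weighting which is easiest to observe.

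### 2.2 Missing Data Framework

Let $\mathcal Z$ and $\mathcal X$ be finite. For $\omega\in\{0,1\}$, let $Z^\omega\sim P_\omega$ on $\mathcal Z$, and let $X^\omega\in\mathcal X$ be obtained from $Z^\omega$ through a known Markov kernel $K^\omega$. We observe $n$ IID copies of each $X^\omega$, and the two samples are independent.

Under *partial missingness*, the coordinates of $Z^\omega$ are hidden independently given $Z^\omega=z$, the $j$th with known probability $\varphi_j^\omega(z_j)<1$. We write $K_w$ for the kernel in which all these probabilities equal $w$.

**Lemma 1.** *If $\varphi_j\le\varphi'_j$ for all $j$, then data with missingness functions $\varphi'$ can be simulated from data with missingness functions $\varphi$.*

*Proof.* Hide each observed entry independently with probability $(\varphi_j'(z_j)-\varphi_j(z_j))/(1-\varphi_j(z_j))$. ∎

Hence the common kernel $K_w$ is the worst case among class-dependent MNAR mechanisms bounded by $w$.

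### 2.3 Notation

For $h:\mathcal X\to\mathbb R$, put $Kh(z)=\sum_xK(z,x)h(x)$. For a signed measure $\Delta$, put $\Delta K(x)=\sum_z\Delta(z)K(z,x)$ and $\|\Delta\|=\sum_z|\Delta(z)|$, and let $\Delta|_A$ be its restriction to $A$. The number of ones in a binary vector $z$ is $|z|$. The positive constants $c,C$ may change between lines, and $\asymp$ denotes equality up to such constants.

### 2.4 Histogram DRE

Fix a partition $A_1,\dots,A_m$ of $\mathcal Z$ with $m\ge2$, and fix $0<\beta\le1/(8m)$. The *histogram model* is the log-linear model with features $f=(\mathbb 1_{A_1},\dots,\mathbb 1_{A_{m-1}})$. Its population KLIEP solution takes the value $a_v$ on $A_v$ and has parameter $\tilde\theta$, where
$$a_v=\frac{P_1(A_v)}{P_0(A_v)},\qquad\tilde\theta_v=\log\frac{a_v}{a_m}.$$

For $\tau\in[0,\infty]$, let $\mathcal P_\tau$ contain the pairs $(P_0,P_1)$ with a common support such that:

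- $P_\omega(A_v)\ge\beta$ for all $\omega,v$;
- on the support, $\log r^*=\log(dP_1/dP_0)$ varies by at most $\tau$ within each cell.

Thus $\tau=0$ is correct specification, and $\tau=\infty$ is arbitrary misspecification. Allowing randomised estimators, define
$$R_n(\tau)=\inf_{\hat\theta}\sup_{\mathcal P_\tau}\mathbb E\|\hat\theta-\tilde\theta\|_\infty,\qquad n^*(\varepsilon,\tau)=\min\{n\ge1:R_n(\tau)\le\varepsilon\}.$$

## 3 PROPOSED METHODS

### 3.1 DRE with Probes

In this subsection $K^0=K^1=K$ is arbitrary. We call $h:\mathcal X\to\mathbb R$ an *$(\varepsilon,n)$-probe* for $A$ if
$$\begin{aligned}Kh&\ge1,& K(h^2)&\le n\varepsilon^2Kh&&\text{on }A,\\ |Kh|&\le\varepsilon,& K(h^2)&\le n\varepsilon^2&&\text{on }A^c.\end{aligned}\tag{1}$$
These constraints are convex in $h$. Estimating $P_\omega(A)$ by a sample mean would require $Kh\approx1$ on $A$, whereas a probe may be very large there. Let
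$$\varepsilon_n=1\wedge\inf\{\varepsilon>0:\text{every cell has an }(\varepsilon,n)\text{-probe}\}.$$

Given probes $h_1,\dots,h_m$, our estimator is
$$\hat a_v=\frac{\sum_{i=1}^nh_v(X_i^1)}{\sum_{i=1}^nh_v(X_i^0)}\ \text{ clipped to }[\beta,1/\beta],\qquad\hat\theta_v=\log\frac{\hat a_v}{\hat a_m}.\tag{2}$$
We set $\hat a_v=1$ if the denominator vanishes.

**Theorem 2.** *Let $C_0=24m\beta^{-1}\log(1/\beta)$. If (2) uses $(\varepsilon,n)$-probes, then for every pair in $\mathcal P_\tau$,*
$$\mathbb E\max_v\big(|\log\hat a_v-\log a_v|-\tau\big)_+\le C_0\varepsilon.$$
*Consequently $R_n(\tau)\le2\tau+2C_0\varepsilon_n$.*

The proof is in Appendix A.1. Under correct specification, no other procedure improves on this by more than a constant.

**Theorem 3.** *For every kernel, partition and sample size, $R_n(0)\ge\varepsilon_n/64$.*

The proof is in Appendix A.2. Together the theorems give $R_n(0)\asymp\varepsilon_n$, with constants depending only on $m$ and $\beta$.

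### 3.2 Thresholds under Partial Missingness

We now take $\mathcal Z=\{0,1\}^d$ with the two cells $A_1=A=\{|z|\ge t\}$ and $A_2=A^c$. By exchanging zeros and ones, we may assume $1\le t\le(d+1)/2$.

**Theorem 4.** *Assume partial missingness with $0<w_-\le\varphi_j^\omega\le w_+<1$ for all $j,\omega$. There is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $L=\log(1/\varepsilon)$:*

*(a) if $\tau\le\varepsilon/4$, then $\log n^*(\varepsilon,\tau)\asymp L+t^{1/3}L^{2/3}$;*

*(b) if $\tau\ge15\varepsilon$, then $\log n^*(\varepsilon,\tau)\asymp L+t$.*

*Here $\varepsilon_0$ and the implied constants depend only on $\beta,w_-,w_+$.*

The upper bounds are proved in Appendix A.3 and the lower bounds in Appendix A.4. The probes are explicit. After applying Lemma 1, they use only the number of observed ones in each record.

Part (b) applies to every estimator with a guarantee of the M-KLIEP type, meaning accuracy for $\tilde\theta$ regardless of specification. Part (a) shows that the saving does not need the model to be exact.

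### 3.3 NP Classification with Partial Missingness

Take $m=2$, $\alpha\in(0,1/2]$ and $\delta\in(0,1/4]$. As $r^*$ has ties, we allow randomised classifiers $\phi:\mathcal Z\to[0,1]$. The Type I error of $\phi$ is $\int\phi\,dP_0$ and its power is $\int\phi\,dP_1$. The oracle maximises power at Type I error at most $\alpha$.

A procedure is *valid on $\mathcal P$* if, for each pair in $\mathcal P$, its output has Type I error at most $\alpha$ with probability at least $1-\delta$. Let $\mathcal E_n$ be the infimum of those $e$ for which some procedure valid on $\mathcal P_0$ has the following property. For each pair in $\mathcal P_0$ with $|\tilde\theta|\ge1/2$, its power falls short of the oracle's by at most $e$ with probability at least $1-\delta$.

**Theorem 5.**

*(a) For any common kernel and any two-cell partition, $\alpha\varepsilon_n/33\le\mathcal E_n\le C\varepsilon_n$, where $C$ depends only on $\alpha,\beta,\delta$.*

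*(b) In the setting of Theorem 4, fix $\eta\in(0,1/4]$. There are $c,t_0>0$, depending only on $\eta,w_-$, such that the following holds when $t\ge t_0$ and $n\le e^{ct}$. For some pair in $\mathcal P_0$ with $\tilde\theta=\log2$, the oracle has power at least $4\alpha/3-\eta$, yet every procedure valid on $\mathcal P_\infty$ has power at most $\alpha+\eta$ with probability at least $1/2$.*

The proof is in Appendix A.5. By Lemma 1 and Theorems 2–4, a small power loss $e^{-L}$ for a threshold therefore needs $\log n\asymp L+t^{1/3}L^{2/3}$.

**Remark 1.** The procedure in (a) reverses the usual order of estimation. It first estimates the ratio, and then recovers the probability needed for calibration from
$$P_0(A_1)=\frac{1-a_2}{a_1-a_2}.\tag{3}$$
The class 1 sample thus helps to control the error on class 0.

## 4 WORKED EXAMPLES

The following lemma gives a simple way to rule out probes.

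**Lemma 6.** *Suppose $A$ has an $(\varepsilon,n)$-probe. Then $n\varepsilon^2\ge1$. If, further, $\Delta|_A$ is a probability measure and $b=\|\Delta|_{A^c}\|\le1/(2\varepsilon)$, then*
$$4n\varepsilon^2(1+b)\|\Delta K\|\ge1.$$

*Proof.* On $A$ we have $(Kh)^2\le K(h^2)\le n\varepsilon^2Kh$ and $Kh\ge1$, which gives the first claim. Let $s=\sum_A\Delta\,Kh\ge1$. Then $\sum_{\mathcal X}h\,\Delta K\ge s-1/2\ge s/2$. By Cauchy–Schwarz,
$$s^2/4\le\|\Delta K\|\sum_{\mathcal Z}|\Delta|\,K(h^2)\le\|\Delta K\|\,n\varepsilon^2s(1+b).\qquad∎$$

### 4.1 Wholly Missing Observations

Suppose each record is either complete, with constant probability $q$, or wholly missing. The weighted indicator $\mathbb 1\{X\in A\}/q$ is a probe with $\varepsilon=(nq)^{-1/2}$. Conversely, a point mass in $A$ minus a point mass in $A^c$ has $\|\Delta K\|=2q$. Lemma 6 then gives $\varepsilon_n\asymp1\wedge(nq)^{-1/2}$, which is the effective sample size rate of Givens et al. (2023).

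### 4.2 Parity

Correct specification need not help under partial missingness. Take $K_w$ and $A=\{|z|\text{ is even}\}$. The uniform laws on $A$ and $A^c$ give the same probability to every incomplete record, so their difference has $\|\Delta K\|=2(1-w)^d$. As above, $\varepsilon_n\asymp1\wedge(n(1-w)^d)^{-1/2}$, and using only complete cases is optimal.

### 4.3 Thresholds with Mass Away from the Boundary

A mild spread condition widens the gap in Theorem 4.

**Proposition 7.** *In Theorem 4, let $t\ge3$, and restrict to pairs for which both classes give mass at least $\beta$ to each of $\{|z|\ge t+\sqrt t\}$ and $\{|z|\le t-\sqrt t\}$. Then $n^*(\varepsilon,0)$ is bounded uniformly in $t$ and $d$, while $\log n^*(\varepsilon,\infty)\asymp L+t$.*

The proof is in Appendix A.6.

## 5 DISCUSSION & CONCLUSIONS

With partially missing data, a correctly specified density ratio can be far easier to estimate than the KLIEP solution of an arbitrary pair. For histogram models the first task requires only one-sided approximation of each cell. This determines the minimax risk of DRE and, for two cells, that of NP classification.

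The results are theoretical and have several limits. Theorem 4 determines $\log n^*$ only up to constants, and it leaves open the window $\varepsilon/4<\tau<15\varepsilon$. The partition and the missingness functions are assumed known. The constant-factor characterisation requires a common kernel, or a worst case over mechanisms as in Lemma 1. Extending it to two arbitrary kernels and to real-valued features would be a natural next step.

## A ADDITIONAL PROOFS

We use Le Cam's two-point bound in the following form. If two parameters are at distance $s$ and their data laws have total variation distance $\mathrm{TV}$, then every estimator has risk at least $s(1-\mathrm{TV})/2$ at one of them.

### A.1 Proof of Theorem 2

Fix a cell $A=A_v$ with probe $h$. Put $s_\omega=\int_AKh\,dP_\omega\ge\beta$. Since $Kh\ge0$ on $A$, both $s_1/s_0$ and $a_v$ are weighted averages of $r^*$ over $A$. Hence $|\log(s_1/s_0)-\log a_v|\le\tau$.

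Let $U_\omega$ be the sample mean of $h$ in class $\omega$. By (1), $|\mathbb EU_\omega-s_\omega|\le\varepsilon$ and $\operatorname{Var}U_\omega\le\varepsilon^2(s_\omega+1)$. Therefore
$$\mathbb E|U_\omega/s_\omega-1|\le\varepsilon\,\frac{1+\sqrt{1+s_\omega}}{s_\omega}\le\frac{3\varepsilon}\beta.$$

Let $W=\sum_\omega|U_\omega/s_\omega-1|$. If $W\le1/2$, then $|\log(U_1/U_0)-\log a_v|\le\tau+2W$. Clipping cannot increase this error, because $a_v\in[\beta,1/\beta]$. If $W>1/2$, the clipped error is at most $2\log(1/\beta)$. In both cases the error is at most $\tau+4W\log(1/\beta)$.

Taking expectations and summing over cells proves the first claim. Letting $\varepsilon\downarrow\varepsilon_n$ proves the second when $\varepsilon_n<1$. When $\varepsilon_n=1$, use $\hat\theta=0$. ∎

### A.2 The General Lower Bound

**Lemma 8.** *Let $0<\varepsilon<1$, and suppose the cell $A$ has no $(\varepsilon,n)$-probe. Then there are a measure $Q\ge0$ and a signed measure $D$ such that, with $0/0=0$,*
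$$Q(A)=Q(A^c)=1,\quad D|_A=\varepsilon Q|_A,\quad|D|\le Q,\quad\sum_{\mathcal X}\frac{(DK)^2}{QK}\le\frac4n.\tag{4}$$

*Proof.* We use Theorem 21.1 of Rockafellar (1970). It states that if finitely many real convex functions on a Euclidean space are never all negative, then some non-trivial non-negative combination of them is non-negative everywhere.

Let $N=n\varepsilon^2$. We apply the theorem to the following functions of $h$:

- for $z\in A$, the functions $1-Kh(z)$ and $K(h^2)(z)/N-Kh(z)$, with multipliers $\mu(z)$ and $\lambda(z)$;
- for $z\notin A$, the functions $\pm Kh(z)-\varepsilon$ and $K(h^2)(z)/N-1$, with multipliers $\nu_\pm(z)$ and $\lambda(z)$.

Set $\Delta=\mu+\lambda$ on $A$ and $\Delta=\nu_--\nu_+$ on $A^c$. For every $h$ we obtain
$$\kappa-\sum_{\mathcal X}h\,\Delta K+\frac1N\sum_{\mathcal X}h^2\,\lambda K\ge0,\qquad\kappa=\mu(A)-\varepsilon(\nu_++\nu_-)(A^c)-\lambda(A^c).\tag{5}$$
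Taking $h=0$ gives $\kappa\ge0$. Thus $\Delta(A)=0$ would force every multiplier to vanish, and we may normalise to $\Delta(A)=1$. Then $\kappa\le1$ and $(\lambda+\varepsilon|\Delta|)(A^c)\le1$.

On $A$, let $Q=\Delta$. On $A^c$, let $Q$ be any measure of mass one which dominates $\lambda+\varepsilon|\Delta|$. Put $D=\varepsilon\Delta$. The first three properties in (4) hold by construction.

Since $Q\ge\lambda$ everywhere, (5) remains true with $Q$ in place of $\lambda$ in the last sum. Substituting $h=N\Delta K/(2QK)$ gives $(N/4)\sum(\Delta K)^2/QK\le1$, which is the last property. ∎

*Proof of Theorem 3.* Let $\varepsilon<\varepsilon_n$. Choose a cell $A$ with no probe, and take $Q,D$ from Lemma 8. Let $B$ be the average of $Q|_{A^c}$ and a probability measure giving mass $1/(m-1)$ to each other cell. Define
$$M_\omega=(1+\omega)Q|_A+B,\qquad M'_\omega=M_\omega+D/10,\tag{6}$$
and let $P_\omega,P'_\omega$ be their normalisations.

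We have $M_\omega\ge Q/2$ everywhere and $M'_\omega\ge4B/5$ on $A^c$. Also $\|M_\omega\|=2+\omega$ and $\|M'_\omega\|\in[1.9+\omega,\,2.2+\omega]$. So every cell has probability at least $1/(8(m-1))\ge\beta$ under all four laws.

Off $A$, both $M_1/M_0$ and $M'_1/M'_0$ equal one. On $A$ they equal $2$ and $(2+\varepsilon/10)/(1+\varepsilon/10)$. Both pairs therefore lie in $\mathcal P_0$, and their parameters are at distance
$$\log\frac{2+\varepsilon/5}{2+\varepsilon/10}\ge\frac{\varepsilon}{22}.$$

The likelihood ratio of $P'_\omega K$ to $P_\omega K$ is $(\|M_\omega\|/\|M'_\omega\|)\,(1+DK/(10M_\omega K))$. Bounding its variance by (4) gives
$$\chi^2(P'_\omega K\,\|\,P_\omega K)\le\frac{\|M_\omega\|}{100\|M'_\omega\|^2}\sum_{\mathcal X}\frac{(DK)^2}{M_\omega K}\le\frac{0.08}n.$$
The two full data laws thus have Kullback-Leibler divergence at most $0.16$. Pinsker's inequality gives $\mathrm{TV}\le0.29$. Hence $R_n(0)\ge0.71\varepsilon/44\ge\varepsilon/64$, and we let $\varepsilon\uparrow\varepsilon_n$. ∎

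### A.3 Upper Bounds for Thresholds

For $\ell\ge3$ and $0<T\le1/2$, define on the closed unit disc
$$H(\zeta)=\ell+2\ell\sum_{k\ge1}\Big(\frac{\sin(kT/2)}{kT/2}\Big)^2\zeta^k.$$
The Fourier series of the triangle function gives
$$\operatorname{Re}H(e^{i\xi})=\frac{2\pi\ell}T\Big(1-\frac{|\xi|}T\Big)_+,\qquad|\xi|\le\pi.\tag{7}$$
We build the probes from $e^H$ and the matching lower bound from $e^{-H}$.

**Lemma 9.** *For each integer $J\ge1$ there is $\gamma:[-T,T]\to\mathbb C$ with $\int|\gamma|\le(1+J)e^{2\pi\ell/T}$ such that $g(j)=\int\gamma(\xi)e^{-ij\xi}d\xi$ is real and, for integers $j$,*
$$g(j)\ge1\quad(0\le j\le J),\qquad|g(j)|\le10e^{-\ell}\quad(j<0).$$

*Proof.* The coefficients of $H$ are non-negative, so those of $G=e^H$ are too. We have $G_0=e^\ell$, and $G_k\ge e^\ell H_k\ge e^\ell$ for $1\le k\le1/T$. Let
$$\Gamma(\zeta)=G(\zeta)\big(1+T(\zeta+\dots+\zeta^J)\big).$$
For $0\le j\le J$ its coefficients satisfy $\Gamma_j=G_j+T\sum_{k<j}G_k\ge e^\ell$. For $j<0$ they vanish.

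When $T\le|\xi|\le\pi$, equation (7) gives $|\Gamma(e^{i\xi})|\le1+T/\sin(T/2)<5$. Take $\gamma(\xi)=e^{-\ell}\Gamma(e^{i\xi})/\pi$ on $[-T,T]$. Fourier inversion gives $|g(j)-2e^{-\ell}\Gamma_j|\le10e^{-\ell}\le1$, which proves both inequalities. The bound on $\int|\gamma|$ follows from (7), and $g$ is real because $\Gamma$ has real coefficients. ∎

*Proof of the upper bound in Theorem 4(a).* By Lemma 1 we may work with $K=K_w$, where $w=w_+$. Put $q=1-w$ and let $Y$ be the number of observed ones. Given $|Z|=k$ we have $Y\sim\mathrm{Bin}(k,q)$, so for complex $u$,
$$\mathbb E\big[b(u)^Y\,\big|\,|Z|=k\big]=u^k,\qquad\text{where }b(u)=(u-w)/q.$$

Take $T\le q/2$ and $\rho=1-T^2/q\ge3/4$. For $0\le s\le1$ we have $|se^{i\xi}-w|^2\le(s-w)^2+\xi^2$. Hence, for $|\xi|\le T$,
$$|b(\rho e^{i\xi})|\le1,\qquad|b(e^{i\xi})|\le e^{T^2/(2q^2)}.$$
Apply Lemma 9 with $J=\lceil8t/q\rceil$, and set
$$M=(1+J)\exp\Big(\frac{2\pi\ell}T+\frac{JT^2}{2q^2}\Big),\qquad\varepsilon'=10e^{-\ell}.$$

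For the cell $A^c$, use
$$h_-=\operatorname{Re}\int_{-T}^T\gamma(\xi)\,(\rho e^{i\xi})^{1-t}\,b(\rho e^{i\xi})^Y\,d\xi.\tag{8}$$
With $j=t-1-k$ we have $Kh_-=\rho^{-j}g(j)$. This is at least $1$ for $k<t$, and at most $\varepsilon'$ in modulus for $k\ge t$. Since $\rho^{-t}\le e^{2tT^2/q}$, we also have $|h_-|\le M$.

For the cell $A$, use
$$h_+=\mathbb 1\{Y\le J\}\operatorname{Re}\int_{-T}^T\gamma(\xi)\,e^{it\xi}\,b(e^{-i\xi})^Y\,d\xi+4M\,\mathbb 1\{Y\ge t\}.$$
The first term is bounded by $M$. As $Y\le k$, there are three cases.

- If $k<t$, then $|Kh_+|=|g(k-t)|\le\varepsilon'$.
- If $t\le k\le J$, then $Kh_+\ge g(k-t)\ge1$.
- If $k>J$, then $kq\ge8t$ and Chebyshev's inequality gives $\mathbb P(Y\ge t)\ge1/2$. So $Kh_+\ge2M-M\ge1$.

Both functions are therefore $(\varepsilon',n)$-probes once $n\ge25M^2/\varepsilon'^2$. Choose $\ell$ so that $\varepsilon'=\varepsilon/(4C_0)$, and let $T=\min\{q/2,(\ell/t)^{1/3}\}$. Then $\ell\asymp L$ and $\log M\le C(\ell+t^{1/3}\ell^{2/3})$. Theorem 2 gives $R_n(\tau)\le\varepsilon$. ∎

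*Proof of the upper bound in Theorem 4(b).* Take $T=q/2$. Let $S$ be the Taylor polynomial of degree $t-1$ of $e^{-H(\zeta)}/(1-\rho\zeta)$. On $|\zeta|=1/5$ we have $\operatorname{Re}H\ge\ell/2$. Cauchy's estimates therefore give $|S|\le5^te^{-\ell/2}$ on the unit circle.

The function $\Gamma=e^HS$ has $\Gamma_j=\rho^j$ for $0\le j<t$. Let $h$ be given by (8) with $\gamma(\xi)=\Gamma(e^{i\xi})/(2\pi)$. Since $|e^H|=1$ outside the arc, Fourier inversion gives
$$|Kh-\mathbb 1_{A^c}|\le\varepsilon':=7^te^{-\ell/2},\qquad|h|\le\varepsilon'e^{2\pi\ell/T}.$$

For $n\ge e^{4\pi\ell/T}$, the sample means of $h$ estimate each $P_\omega(A^c)$ with mean absolute error at most $2\varepsilon'$. Clip them to $[\beta,1-\beta]$ and substitute into the formula for $\tilde\theta$. The risk is at most $8\varepsilon'/\beta$ on $\mathcal P_\infty$. We can make this equal to $\varepsilon$ with $\ell\le C(L+t)$. ∎

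### A.4 Lower Bounds for Thresholds

By Lemma 1 we may now take $K=K_w$ with $w=w_-$. We use the first $d_0=2t-1$ coordinates and fix the others at zero. For a real absolutely summable sequence $(y_j)_{j\in\mathbb Z}$, put
$$\hat y(\xi)=\sum_jy_je^{ij\xi},\qquad\Delta_y(z)=y_{t-|z|}\Big/\binom{d_0}t.$$
The largest binomial coefficients are $\binom{d_0}t=\binom{d_0}{t-1}$. So $\|\Delta_y\|\le\sum|y_j|$, and the slices $|z|=t$ and $|z|=t-1$ have masses $y_0$ and $y_1$.

**Lemma 10.** $\ \|\Delta_yK\|\le2t\sup_{|\xi|\le\pi}|\hat y(\xi)|\,e^{-wt\xi^2/10}$.

*Proof.* By Fourier inversion,
$$\Delta_y(z)=\frac{2^{d_0}}{\binom{d_0}t}\cdot\frac1{2\pi}\int_{-\pi}^\pi\hat y(\xi)\,e^{-it\xi}\,2^{-d_0}e^{i\xi|z|}\,d\xi.$$
The leading factor is at most $d_0+1=2t$. The complex measure $2^{-d_0}e^{i\xi|z|}$ is a product, and so is its image under $K$. Each of the $d_0\ge t$ factors of that image has norm $1-w+w\cos(\xi/2)\le e^{-w\xi^2/10}$. ∎

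*Proof of the lower bound in Theorem 4(a).* Suppose $R_n(0)\le\varepsilon$. By Theorem 3, $A$ has an $(\varepsilon',n)$-probe with $\varepsilon'=65\varepsilon<1$. Put $\ell=\frac12\log(1/\varepsilon')\asymp L$. Lemma 6 gives
$$\log n\ge4\ell.\tag{9}$$
This suffices when $t\le C_1\ell$, for any fixed $C_1$. So assume $t>C_1\ell$ with $C_1\ge8$, and take $T=(\ell/t)^{1/3}$.

Let $F=(1-\zeta)^2e^{-H}$. We first bound the sum of the moduli of its coefficients. The $k$th coefficient of $\zeta H'$ is $(2\ell/T)\psi(kT)$, where $\psi(x)=2(1-\cos x)/x$ and $|\psi''(x)|\le C/(1+x)$ for $x\ge0$.

The coefficients of $(1-\zeta)^2\zeta H'$ are second differences of these. They are bounded by $2\ell$ for $k=1$ and by $C\ell T/(1+kT)$ for $k\ge2$. Their $\ell^2$ norm is thus at most $C\ell$. Now
$$\zeta F'=-\big(2\zeta(1-\zeta)+(1-\zeta)^2\zeta H'\big)e^{-H},$$
and $|e^{-H}|\le1$ in the disc by (7) and the maximum principle. Parseval's identity gives $\sum_jj^2F_j^2\le C\ell^2$. Cauchy–Schwarz then gives $\sum_j|F_j|\le C\ell$.

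Take $y_j=e^\ell F_j$, so that $y_0=1$ and $y_j=0$ for $j<0$. Then $\Delta_y|_A$ is a probability measure. If $\varepsilon_0$ is small, $\|\Delta_y\|\le C\ell e^\ell\le1/(2\varepsilon')$. Lemma 6 therefore gives $8n\|\Delta_yK\|\ge1$.

Write $x=\ell/T=tT^2=t^{1/3}\ell^{2/3}$. By (7), $|\hat y|\le4e^\ell$ everywhere, and $|\hat y(\xi)|\le4e^{\ell-\pi x}$ for $|\xi|\le T/2$. Lemma 10 gives $\|\Delta_yK\|\le8te^{\ell-wx/40}$. Hence
$$\log n\ge\frac{wx}{40}-\ell-\log(64t)\ge x\Big(\frac w{40}-C_1^{-1/3}-12\ell^{-2/3}\Big).$$
This is at least $wx/80$ for large $C_1$ and small $\varepsilon_0$. Together with (9) and $R_n(\tau)\ge R_n(0)$, it proves the claim. ∎

**Lemma 11.** *For $\eta\in(0,1/4]$ there are $c=c(\eta,w)>0$ and probability measures $\mu_0,\mu_1$ with*
$$\mu_0(A)\le\eta,\qquad\mu_1(A^c)\le\eta,\qquad\|(\mu_1-\mu_0)K\|\le16te^{-ct}.$$

*Proof.* Let $\chi(x)=\min\{1,(2-|x|)_+\}$ and $\hat y(\xi)=(1-e^{i\xi})(1-\chi(\xi/T))$. The function $(1-e^{i\xi})\chi(\xi/T)$ is supported on $[-2T,2T]$, bounded by $2T$, and $3$-Lipschitz. By Parseval and Cauchy–Schwarz, its Fourier coefficients have absolute sum at most $C\sqrt T$. Fix $T=T(\eta)$ so that this is at most $\eta/2$.

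Let $U_1,U_0$ be uniform on the slices $|z|=t$ and $|z|=t-1$. Then $\|\Delta_y-(U_1-U_0)\|\le\eta/2$. The positive and negative parts of $\Delta_y$ are therefore within $\eta/2$ of $U_1$ and $U_0$, and have masses at least $1/2$. Their normalisations $\mu_1,\mu_0$ satisfy the first two claims.

The two masses differ by $|\Delta_y(\mathcal Z)|\le\|\Delta_yK\|$, so $\|(\mu_1-\mu_0)K\|\le4\|\Delta_yK\|$. Finally, $|\hat y|\le2$ and $\hat y$ vanishes on $[-T,T]$. Lemma 10 gives the last claim with $c=wT^2/10$. ∎

*Proof of the lower bound in Theorem 4(b).* Use Lemma 11 with $\eta=1/4$. Put
$$s=5\varepsilon\le\tfrac12,\qquad P=\tfrac12(\mu_0+\mu_1),\qquad P'=P+\tfrac s2(\mu_1-\mu_0).$$
The ratio $dP'/dP$ lies in $[1-s,1+s]$, so its logarithm varies by at most $3s\le\tau$. All cell probabilities are at least $1/8$. Thus $(P,P)$ and $(P,P')$ belong to $\mathcal P_\tau$.

We have $P'(A)-P(A)\ge s/4$, and the logit function has derivative at least $4$. So the two parameters differ by at least $s$. The data laws have $\mathrm{TV}\le2nte^{-ct}$. By the two-point bound, $R_n(\tau)\le\varepsilon$ forces $n\ge e^{ct}/(4t)$. Together with (9), this gives $\log n\ge c'(L+t)$ for small $\varepsilon_0$. ∎

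### A.5 Proof of Theorem 5

*Upper bound in (a).* Take $\varepsilon=2\varepsilon_n$ and $s=C_0\varepsilon/\delta$. If $s>1/16$, the classifier $\phi\equiv\alpha$ suffices. Otherwise probes exist. By Theorem 2 and Markov's inequality, $\max_v|\log\hat a_v-\log a_v|\le s$ with probability at least $1-\delta$. We work on this event.

If $|\hat\theta|<1/4$, output $\phi\equiv\alpha$. This has Type I error $\alpha$, and the case cannot occur when $|\tilde\theta|\ge1/2$.

Otherwise label the cells so that $\hat a_1>\hat a_2$. Then $\log(a_1/a_2)\ge1/8$. The right side of (3) is Lipschitz in $(\log a_1,\log a_2)$ on the compact convex set where $\log(a_1/a_2)\ge1/8$ and $|\log a_v|\le\log(1/\beta)$. Its plug-in estimate $\hat p$ is therefore within $C_\beta s$ of $p=P_0(A_1)$.

Let $\bar p$ be $\hat p+C_\beta s$ clipped to $[0,1]$. Output the classifier whose values on $(A_1,A_2)$ are
$$(x,y)=\Big(\frac\alpha{\bar p},\,0\Big)\ \text{ if }\bar p\ge\alpha,\qquad(x,y)=\Big(1,\,\frac{\alpha-\bar p}{1-\bar p}\Big)\ \text{ otherwise}.$$
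Since $x\ge y$ and $p\le\bar p$, its Type I error is at most $x\bar p+y(1-\bar p)=\alpha$. By the NP lemma, the oracle is given by the same formula with $p$ in place of $\bar p$. Both $x$ and $y$ are $(1/\alpha)$-Lipschitz in $\bar p$, so the power loss is at most $2C_\beta s/\alpha$.

*Lower bound in (a).* Let $\varepsilon_1<\varepsilon_n$. We first arrange that (4) and $|D(\mathcal Z)|\le\varepsilon$ both hold for some $\varepsilon\in[\varepsilon_1/2,\varepsilon_1]$.

- If $n\varepsilon_1^2\ge8$, use Lemma 8 with $\varepsilon=\varepsilon_1$. Cauchy–Schwarz gives $|D(\mathcal Z)|\le\sqrt{8/n}\le\varepsilon$.
- Otherwise take $\varepsilon=\varepsilon_1/2$, any $Q$ with $Q(A)=Q(A^c)=1$, and $D=\varepsilon(Q|_A-Q|_{A^c})$. Then $D(\mathcal Z)=0$ and $\sum(DK)^2/QK\le2\varepsilon^2\le4/n$.

Consider the pairs in (6). The unprimed pair has $|\tilde\theta|=\log2$ and oracle power $4\alpha/3$. Off $A$ we have $dP_1/dP'_0\le11/12$. On $A$,
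$$\frac{dP_1}{dP'_0}=\frac43\cdot\frac{1+D(\mathcal Z)/20}{1+\varepsilon/10}\le\frac43\Big(1-\frac\varepsilon{22}\Big).$$

A valid procedure satisfies $\int\phi\,dP'_0\le\alpha$ with probability at least $3/4$ under the primed pair. Under the unprimed pair this event has probability at least $3/4-0.29>\delta$. On it, the power loss is at least $2\alpha\varepsilon/33\ge\alpha\varepsilon_1/33$. Let $\varepsilon_1\uparrow\varepsilon_n$.

*Part (b).* By Lemma 1 we may use $K_{w_-}$. Apply Lemma 11 with $\eta'=\eta/2$, and put
$$P_0=\tfrac12(\mu_0+\mu_1),\qquad P_1\propto(1+\mathbb 1_A)P_0,\qquad P'_0=\tfrac13(\mu_0+2\mu_1).$$
Then $(P_0,P_1)\in\mathcal P_0$ with $\tilde\theta=\log2$, and $(P'_0,P_1)\in\mathcal P_\infty$.

Since $|P_0(A)-1/2|\le\eta'/2$, the classifier $2\alpha\mathbb 1_A/(1+\eta')$ has Type I error at most $\alpha$. Its power is at least $\frac{4\alpha}3\cdot\frac{1-\eta'}{1+\eta'}\ge4\alpha/3-\eta$.

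Next,
$$(1+\mathbb 1_A)(\mu_0+\mu_1)-(\mu_0+2\mu_1)=\mu_0|_A-\mu_1|_{A^c}$$
has norm at most $2\eta'$. After normalising, $\|P_1-P'_0\|\le4\eta'/3\le\eta$. So any classifier with $\int\phi\,dP'_0\le\alpha$ has power at most $\alpha+\eta$.

With $c$ from Lemma 11, take $n\le e^{ct/2}$ and $t$ large. The data laws of the two pairs then have $\mathrm{TV}\le1/4$. A procedure valid on $\mathcal P_\infty$ therefore outputs such a classifier under $(P_0,P_1)$ with probability at least $1/2$. ∎

### A.6 Proof of Proposition 7

Work with $K_w$ for $w=w_+$, and put $q=1-w$ and $\varepsilon'=\varepsilon/(2C_0)$. The proof of Theorem 2 needs only four properties: $Kh\ge0$ on the cell, $|Kh|\le\varepsilon'$ off it, $s_\omega\ge\beta$, and the variance bound. For $R>0$, let
$$h=\frac{\mathbb 1\{Y\ge qt+R\sqrt t\}}{\mathbb P\big(\mathrm{Bin}(\lceil t+\sqrt t\rceil,q)\ge qt+R\sqrt t\big)}.$$
Then $Kh$ is non-negative, non-decreasing in $|z|$, and at least one when $|z|\ge t+\sqrt t$. Thus $s_\omega\ge\beta$.

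Let $\sigma=\sqrt{qw}$, and let $\bar\Phi$ be the standard normal tail function. By the central limit theorem,
$$\limsup_{t\to\infty}\,\sup_{A^c}Kh\le\frac{\bar\Phi(R/\sigma)}{\bar\Phi((R-q)/\sigma)},\qquad\lim_{t\to\infty}\|h\|_\infty=\frac1{\bar\Phi((R-q)/\sigma)}.$$
Fix $R$ so that the first bound is below $\varepsilon'$. For all large $t$, the four properties then hold once $n\ge\|h\|_\infty^2/\varepsilon'^2$, which is bounded in $t$ and $d$. The cell $A^c$ is treated in the same way, using $\{Y\le qt-R\sqrt t\}$ and $\lfloor t-\sqrt t\rfloor$. Theorem 4(a) covers the remaining bounded range of $t$.

For $\tau=\infty$, the upper bound follows from Theorem 4(b). For the lower bound, take $s=10\varepsilon$ in the proof of Theorem 4(b), and average each of $P,P'$ with the uniform law on the all-zero and all-one vectors. The spread condition holds because $d\ge2t-1\ge t+\sqrt t$. The parameter gap is still at least $5\varepsilon$ and the total variation distance does not increase, so $n\ge e^{ct}/(4t)$.

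Finally, the two-point bound for Bernoulli laws on those two vectors gives $n\ge c\varepsilon^{-2}$. Combining the two bounds gives $\log n\ge c'(L+t)$ for small $\varepsilon_0$. ∎
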